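# A Sharp Computational Threshold for the Duality of Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-free samplers based on stochastic localization use two facts: the observation process is log-concave before some time $t_{\mathrm p}$, and the posterior is log-concave after some time $t_{\mathrm q}$. They are designed around the *duality of log-concavity*, $t_{\mathrm q}<t_{\mathrm p}$, but are applied far outside this regime. We study how far the condition can be relaxed, for targets with bounded Hessian and second moment, accessed through density and gradient queries.

We prove that the ratio $t_{\mathrm q}/t_{\mathrm p}$ has a sharp, dimension-free threshold $\kappa_c\in[1,520]$. Below it, every target satisfies a dimension-free Poincaré inequality, and the plain Langevin algorithm needs polynomially many queries. Above it, every algorithm needs $e^{\Omega(d)}$ queries in the worst case when the conditioning is $O(d)$, and $e^{\Omega(\sqrt d)}$ when it is a large constant. The proof converts any slow mode of any distribution into a hard sampling problem while keeping the observation process exactly log-concave. We do not determine the value of $\kappa_c$.

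## 1. Introduction

We study sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$, given evaluations of $V$ and $\nabla V$. Langevin algorithms solve this problem when $\pi$ is smooth and has no bottleneck. To go further, several methods simulate a diffusion model or a Stochastic Localization (SL) process (Eldan, 2013; Montanari, 2023) and estimate its drift by Monte Carlo (Huang et al., 2024; Saremi et al., 2024; Grenioux et al., 2024).

In designing the SLIPS algorithm, Grenioux et al. (2024) isolated the trade-off behind these methods. The simulation must start early enough for the noisy marginal to be easy to sample, and late enough for the posterior to be easy to sample. They call the existence of a time at which both are log-concave the *duality of log-concavity*. Their sufficient condition for it is restrictive. They report good results well beyond that condition, and they leave a theory of the phenomenon to future work.

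This raises two questions. By how much can duality fail before sampling becomes intractable? And is there a range of failure in which SL is efficient while Langevin dynamics is not? Slow mixing alone answers neither, since it says nothing about other algorithms.

**Contributions.** We work in the query model, with the regularity bounds of Assumption A1.

- We show that the ratio $t_{\mathrm q}/t_{\mathrm p}$ has a sharp computational threshold $\kappa_c\in[1,520]$, and that the Unadjusted Langevin Algorithm (ULA) is polynomial everywhere below it (Theorem 1). Hence, except possibly at $\kappa_c$, no bound on this ratio yields a polynomial guarantee for any algorithm unless it yields one for ULA.
- We prove an amplification theorem for an arbitrary positive smooth density. If its posteriors share a slow mode, then its tensor powers have exponentially hard perturbations that add little negative curvature and barely change the observation process (Theorem 2).
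- We show that if the observation density is pointwise close to a Gaussian at some time $t$, a dimension-free Poincaré inequality already holds when $t_{\mathrm q}\le 2t$ (Theorem 3).

**Notation.** We write $\mathsf N(m,\Sigma)$ for a Gaussian law and $\mathsf N(x;m,\Sigma)$ for its density. We write $\mathrm{TV}$ and $W_1$ for the total variation and 1-Wasserstein distances, and $\|\cdot\|$ for the operator norm. A density $p$ is $\alpha$-strongly log-concave if $\nabla^2\log p\preceq-\alpha I$. The Poincaré constant $C_{\mathrm P}(\pi)$ is the least $C$ such that $\mathrm{Var}_\pi f\le C\,\mathbb E_\pi|\nabla f|^2$ for all smooth $f$.

## 2. Background on the duality of log-concavity

Let $X\sim\pi$ and let $W$ be an independent Brownian motion. The observation process is $Y_t=tX+W_t$, and $p_t$ denotes its density. The posterior of $X$ given $Y_t=y$ is
$$q_t(x|y)\propto\pi(x)\,e^{\langle y,x\rangle-t|x|^2/2}.$$
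The other denoising schedules of Grenioux et al. (2024) give the same marginals and posteriors up to scaling, once time is measured by the signal-to-noise ratio.

We will use Tweedie's formula in the following form. If $\xi\sim\mathsf N(0,I)$ is independent of $U$, then the density $p$ of $U+\sqrt\tau\,\xi$ satisfies
$$\nabla^2\log p(y)=\tau^{-2}\,\mathrm{Cov}(U\mid U+\sqrt\tau\,\xi=y)-\tau^{-1}I.\tag{1}$$

Define
$$t_{\mathrm p}=\sup\{t:\ p_t\text{ is strongly log-concave}\},\qquad t_{\mathrm q}=\inf\{t\ge0:\ \nabla^2V\succeq-tI\}.$$
Gaussian convolution preserves strong log-concavity (Saumard & Wellner, 2014), so $p_t$ has this property for all $t<t_{\mathrm p}$. All posteriors have it for $t>t_{\mathrm q}$. Duality means $t_{\mathrm q}/t_{\mathrm p}<1$.

Replacing $X$ by $\sqrt t\,X$ moves time $t$ to time $1$ and leaves this ratio unchanged. We use this to normalize the problem.

## 3. A sharp threshold

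### 3.1 Setting

An algorithm is randomized and adaptive. It queries $(V(x),\nabla V(x))$ at points of its choice and returns a point of $\mathbb R^d$. Its cost is the number of queries. Its error is the TV distance between the law of its output and $\pi$.

**A1 (Duality up to a factor $\kappa$).** *Let $\kappa>0$ and $B\ge1$. The potential $V$ is in $C^2(\mathbb R^d)$, and*

- *(a) $\nabla^2V\succeq-\kappa I$;*
- *(b) $p_1$ is $(1/B)$-strongly log-concave;*
- *(c) $\|\nabla^2V\|\le B$ and $\mathbb E_\pi|X|^2\le Bd$.*

Let $\mathcal D(\kappa,B,d)$ be the class of such targets, and let $\mathcal D(\kappa)$ be the union over $B$ and $d$. We call $B$ the conditioning. Every member of $\mathcal D(\kappa)$ has $t_{\mathrm q}/t_{\mathrm p}\le\kappa$. Conversely, every target with bounded Hessian and $t_{\mathrm q}/t_{\mathrm p}<\kappa$ has a dilation in $\mathcal D(\kappa)$.

### 3.2 Main result

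**Theorem 1.** *There is a universal constant $\kappa_c\in[1,520]$ with the following properties.*

*(i) Let $\kappa<\kappa_c$. Every $\pi\in\mathcal D(\kappa,B,d)$ satisfies*
$$C_{\mathrm P}(\pi)\le\frac{520\,B}{\kappa_c-\kappa}.$$
*For $\varepsilon\in(0,1)$, ULA started from $\mathsf N(0,I)$ and stopped at a random time has error at most $\varepsilon$ after $O\big(B^6d^2(\kappa_c-\kappa)^{-2}\varepsilon^{-4}\big)$ queries.*

*(ii) Let $\kappa>\kappa_c$. There are $c,B_0,d_0>0$, depending only on $\kappa$, such that the following holds for $B\ge B_0$ and $d\ge d_0$. Every algorithm making at most*
$$\exp\big(c\min\{d,\sqrt{Bd}\}\big)$$
*queries has error at least $0.99$ on some $\pi\in\mathcal D(\kappa,B,d)$.*

*(iii) There are universal constants $B_1,d_1$ such that, for $d\ge d_1$, every algorithm making at most $e^{d/2}$ queries has error at least $0.99$ on some $\pi\in\mathcal D(520,B_1,d)$.*

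The proof is in Appendix E. Part (i) applies to each target individually, so a well-conditioned target that satisfies duality with a margin has no metastable modes. Part (iii) shows that a constant-factor failure of duality can be fatal, even with all condition numbers bounded.

The threshold has a variational description. For a positive density $\rho$, define the *averaged posterior gap*
$$\lambda_t(\rho)=\inf_{h\in C_c^\infty,\ h\ne0}\ \frac{\mathbb E|\nabla h(X)|^2}{\mathbb E\,\mathrm{Var}(h(X)\mid Y_t)},\qquad X\sim\rho.$$
It is small when some function varies slowly and yet is not determined by $Y_t$. Then
$$\kappa_c=\sup\{\kappa:\ \Lambda(\kappa)>0\},\qquad\Lambda(\kappa)=\inf_{\rho\in\mathcal D(\kappa)}\lambda_1(\rho).\tag{2}$$

## 4. From a slow mode to a hard target

### 4.1 The amplification theorem

For $\kappa>\kappa_c$, definition (2) only provides targets with a small gap. That gap might decay arbitrarily slowly with the dimension, and the targets might be easy to sample. The next result turns a single such target into an exponential lower bound.

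**Theorem 2.** *Let $\rho$ be a positive $C^2$ probability density on $\mathbb R^m$. Let $t>0$, $\lambda>\lambda_t(\rho)$ and $\eta\in(0,1/3]$. There are $C,k_0,n_0$ such that the following holds for all $k\ge k_0$ and $n\ge n_0$, with $\bar\rho=\rho^{\otimes kn}$. There is a family $\mathcal F$ of smooth, bounded, positive functions on $\mathbb R^{mkn}$ such that:*

- *(a) every $F\in\mathcal F$ satisfies $-C(1+n/k)\,I\preceq\nabla^2\log F\preceq520\,\lambda\,I$;*
- *(b) every $F\in\mathcal F$ satisfies $\big|\mathbb E_{\bar\rho}[F(X)\mid Y_t=y]-1\big|\le\eta$ for all $y$;*
- *(c) every algorithm making at most $e^{n/2}$ queries to $V_F=-\log(F\bar\rho)$ has error at least $0.99$ on $\pi_F\propto F\bar\rho$, for some $F\in\mathcal F$.*

By (a), the perturbation raises $t_{\mathrm q}$ by at most $520\lambda$. By (b), it multiplies $p_t$ by a function uniformly close to $1$. For small $\eta$, this preserves strong log-concavity at a slightly earlier time (Lemma 6). The lower bound holds even if the algorithm knows $\rho$.

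The main difficulty is that log-concavity must hold at *every* $y$, including those chosen with knowledge of the hidden structure. The construction has three steps.

**Building a phase.** Take a slow function $h$ and sum it over $k$ copies of $\rho$, setting $\theta=3k^{-1/2}\sum_jh(x_j)$. This variable has a small gradient. Under a typical posterior it is nearly Gaussian, and wide enough that $e^{\mathrm i\theta}$ is nearly uniform on the circle.

**Handling atypical observations.** Some observations do determine $\theta$. We must switch the construction off for them, using a function of $x$ alone. This is possible because posterior means of test functions are dense among continuous functions of $y$ that vanish at infinity. An empirical average in $x$ can therefore certify that $y$ leaves $\theta$ uncertain.

**Hiding the mass.** On $n$ independent phases, we place bumps around exponentially many random points. The bumps hold almost all the mass, but a query is exponentially unlikely to hit one. Each bump contributes exponentially little to any posterior average, so their sum concentrates for all $y$ simultaneously.

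### 4.2 A factor of two for Gaussian observations

SLIPS begins its initialization from a Gaussian approximation of the observation law. When some isotropic Gaussian is accurate pointwise, one can provably go beyond the log-concavity of the posterior.

**Theorem 3.** *Let $b>0$ and $\kappa<1+\sqrt{1+1/b}$. There are $\eta,C>0$, depending only on $b$ and $\kappa$, such that the following holds in every dimension. If $V\in C^2$, $\nabla^2V\succeq-\kappa I$ and*
$$\sup_y\left|\frac{p_1(y)}{\mathsf N(y;0,(1+b)I)}-1\right|\le\eta,$$
*then $C_{\mathrm P}(\pi)\le C$.*

The value $\kappa=2$ is always allowed. The proof couples two copies of $\pi$ and conditions on their midpoint. Their difference is then symmetric and strongly log-concave, although the posteriors at time $1$ need not be log-concave.

It follows that the constant $520$ in Theorem 2 cannot be lowered below $2$. Otherwise, for $t=1$ and a wide Gaussian $\rho$, the hard targets would have bounded Poincaré constants, and ULA would sample them (Lemma 5).

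## 5. Related work

**Guarantees for diffusion-based Monte Carlo.** Huang et al. (2024) analyze reverse diffusion with Monte Carlo scores, and Kellermann (2026) gives total variation guarantees for SLIPS. He et al. (2025) obtain polynomial complexity when the score has a bounded Lipschitz constant along the whole noising path. Theorem 1(iii) shows that such control cannot be dropped on a bounded window of log signal-to-noise ratios. Indeed, its targets have posterior covariance at most $(2/t)I$ for all $t\notin(1,1040)$.

**Query lower bounds.** Ge et al. (2018) and He & Zhang (2025) prove exponential lower bounds for smooth non-log-concave targets by hiding a mode. We use the same indistinguishability argument. Their results do not impose log-concavity of the smoothed target, and do not identify a threshold. Xun & Price (2026) and Kou & Wang (2026) prove lower bounds for oracles returning smoothed scores, the latter using random codebooks. The concentration step in our proof is a version of soft covering (Wyner, 1975; Cuff, 2016).

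**Functional inequalities and thresholds.** Deriving a functional inequality from a Gaussian observation is an established method (Bauerschmidt & Bodineau, 2019; Chen & Eldan, 2022). Lemma 4 and the bound $\kappa_c\ge1$ follow it. Theorem 1 is analogous to the computational transition of the hard-core model (Weitz, 2006; Sly, 2010). Our lower bound is unconditional but restricted to the query model, and its proof does not require knowing the distributions that cause the transition. Theorem 3 uses duplicated variables, as in Ginibre (1970), and a halving of heat-flow time similar to that of Berger & Coburn (1994).

## 6. Discussion

The duality of log-concavity can be relaxed by at most a constant factor, and ULA is polynomial throughout the interior of the tractable range. A theory explaining an advantage of SLIPS on multimodal targets must therefore use information beyond $t_{\mathrm p}$, $t_{\mathrm q}$ and the conditioning.

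Our lower bounds are worst-case, and they do not rule out success on structured targets such as small Gaussian mixtures. The constants in Theorem 1(ii) are not explicit, and the case $\kappa=\kappa_c$ is not covered.

We also do not decide whether $\kappa_c>1$. Theorem 3 suggests that it is. So does the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026), which gives $\Lambda(1)>0$ because the posteriors are then log-concave with covariance at most $I$.

## Organization of the supplementary

Appendix A collects three general lemmas. Appendix B constructs the phases, and Appendix C constructs the random code. Theorems 2, 1 and 3 are proved in Appendices D, E and F, respectively.

## A. Preliminaries

We use the fact that an $\alpha$-strongly log-concave density has Poincaré constant at most $1/\alpha$ (Bakry et al., 2014). For positive continuous densities, it suffices to check a Poincaré inequality on $C_c^\infty$.

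**Lemma 4.** *If $p_1$ is $\alpha$-strongly log-concave, then $C_{\mathrm P}(\pi)\le1/(\alpha\lambda_1(\pi))$.*

*Proof.* By (1), $\mathrm{Cov}(X\mid Y_1=y)\preceq(1-\alpha)I$. For $f\in C_c^\infty$, let $\hat f(y)=\mathbb E[f(X)\mid Y_1=y]$. Then $\nabla\hat f(y)=\mathrm{Cov}(f(X),X\mid Y_1=y)$, so
$$|\nabla\hat f(y)|^2\le(1-\alpha)\,\mathrm{Var}(f(X)\mid Y_1=y).$$
The Poincaré inequality for $p_1$ gives
$$\mathrm{Var}_\pi f=\mathbb E\,\mathrm{Var}(f(X)\mid Y_1)+\mathrm{Var}_{p_1}\hat f\le\Big(1+\frac{1-\alpha}{\alpha}\Big)\mathbb E\,\mathrm{Var}(f(X)\mid Y_1).$$
The claim follows from the definition of $\lambda_1$. ∎

**Lemma 5.** *Assume A1(c), and that $C_{\mathrm P}(\pi)\le P$ with $P\ge1$. Then randomly stopped ULA has error at most $\varepsilon$ after $O(P^2B^4d^2\varepsilon^{-4})$ queries.*

*Proof.* Let $\mu_s$ be the law at time $s$ of the continuous interpolation of ULA with step $\gamma$, where $\mu_0=\mathsf N(0,I)$. Let $\mathrm{FI}$ denote the relative Fisher information. Balasubramanian et al. (2022) prove that if $\nabla V$ is $B$-Lipschitz and $\gamma<1/(6B)$, then
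$$\frac1{K\gamma}\int_0^{K\gamma}\mathrm{FI}(\mu_s\|\pi)\,\mathrm ds\le\frac{2\,\mathrm{KL}(\mu_0\|\pi)}{K\gamma}+8B^2d\gamma.$$
The Hellinger bound on TV and the Poincaré inequality give
$$\mathrm{TV}(\mu,\pi)^2\le\mathrm{Var}_\pi\sqrt{\mathrm d\mu/\mathrm d\pi}\le\tfrac P4\,\mathrm{FI}(\mu\|\pi).$$

To bound the initial divergence, normalize $V=-\log\pi$. Average the inequality
$$V(x)\le V(X)+\langle\nabla V(X),x-X\rangle+\tfrac B2|x-X|^2$$
over independent $x\sim\mu_0$ and $X\sim\pi$. By integration by parts, the middle term has mean $-d$. The entropy $\mathbb EV(X)$ is at most that of $\mathsf N(0,BI)$. Hence $\mathrm{KL}(\mu_0\|\pi)\le\frac d2\log B+B^2d\le2B^2d$.

Take $\gamma=\varepsilon^2/(8PB^2d)$ and $K=\lceil2PB^2d/(\gamma\varepsilon^2)\rceil$, and stop at a uniform time in $[0,K\gamma]$. By convexity, the squared error is at most $3\varepsilon^2/4$. ∎

**Lemma 6.** *Let $\rho$ be a law on $\mathbb R^d$ whose observation density at time $1$ is $\alpha$-strongly log-concave. Let $t>1$ and $\eta\le\alpha(1-1/t)/6$. Suppose that $F>0$ satisfies $|\mathbb E_\rho[F(X)\mid Y_t=y]-1|\le\eta$ for all $y$. Then, for $\pi\propto F\rho$, the density $p_1$ is $(\alpha/2)$-strongly log-concave, and $\mathbb E_\pi|X|^2\le2(\mathbb E_\rho|X|^2+d)$.*

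*Proof.* Set $U=Y_t/t$ and $\tau=1-1/t$. Under either prior, $Y_1$ has the law of $U+\sqrt\tau\,\xi$. By (1), we have $\alpha\le1$, and the conditional covariance of $U$ under $\rho$ is at most $\tau(1-\alpha\tau)I$.

The law of $U$ under $\pi$ is obtained from its law under $\rho$ by a reweighting with values in $[1-\eta,1+\eta]$. The same is true of the conditional laws given $U+\sqrt\tau\,\xi=y$. After normalization, each density ratio is at most
$$\frac{1+\eta}{1-\eta}\le1+3\eta\le1+\frac{\alpha\tau}2.$$
The conditional covariance under $\pi$ is therefore at most $(1+\alpha\tau/2)\,\tau(1-\alpha\tau)I\preceq\tau(1-\alpha\tau/2)I$. Formula (1) gives the first claim. The second follows from $\mathbb E_\pi|X|^2\le\mathbb E_\pi|U|^2\le2\,\mathbb E_\rho|U|^2$. ∎

## B. A phase that no observation reveals

Let $\mathbb D\subset\mathbb C$ be the closed unit disc, and let $\sigma_w$ be the uniform law on the circle of radius $w\in[0,1]$. Let $\mathcal L$ be the set of positive functions on $\mathbb D$ whose logarithm is $64$-Lipschitz. This set is closed under mixtures.

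Put $K_0=64e^{128}$. Each $f\in\mathcal L$ has Lipschitz constant at most $K_0\min f$, so
$$\Big|\int f\,\mathrm d\mu-\int f\,\mathrm d\mu'\Big|\le K_0\,W_1(\mu,\mu')\min f.\tag{3}$$

Call a law $\mu$ on $\mathbb D$ *diffuse* if there is $w\in[0,1]$ such that
$$\int f\,\mathrm d\mu\le e^{1/40}\int f\,\mathrm d\sigma_w\qquad\text{for all }f\in\mathcal L.$$
If $\Theta$ is Gaussian with variance at least $9$, the density of $e^{\mathrm i\Theta}$ with respect to $\sigma_1$ is at most $1+2\sum_{j\ge1}e^{-9j^2/2}\le1.023$. Combining this with (3), for every $w\in[0,1]$,
$$W_1\big(\mu,\mathrm{Law}(we^{\mathrm i\Theta})\big)\le0.002/K_0\quad\Longrightarrow\quad\mu\text{ is diffuse}.\tag{4}$$

In the rest of this appendix, $\rho$, $t$ and $\lambda$ are as in Theorem 2, and $p_t$, $q_t$ refer to the prior $\rho$.

**Lemma 7.** *For $g\in C_c^\infty(\mathbb R^m)$, let $Qg(y)=\int g(x)\,q_t(x|y)\,\mathrm dx$. The functions $Qg$ form a dense subspace of $C_0(\mathbb R^m)$ for the uniform norm.*

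*Proof.* The function $Qg$ is continuous. Suppose that $g$ is supported in $\{|x|\le r\}$. On the unit ball centered at $(r+2)y/|y|$, we have $\langle y,x\rangle\ge(r+1)|y|$. The mass of this ball under $\rho(x)e^{-t|x|^2/2}\,\mathrm dx$ is bounded below, uniformly in $y$. Hence $|Qg(y)|=O(e^{-|y|})$, and $Qg\in C_0$.

By the Hahn–Banach theorem, it remains to show that a finite signed measure $\mu$ annihilating every $Qg$ is zero. By Fubini's theorem, $x\mapsto\int q_t(x|y)\,\mu^{+}(\mathrm dy)$ and $x\mapsto\int q_t(x|y)\,\mu^{-}(\mathrm dy)$ are integrable and agree almost everywhere.

Let $M(y)=\int e^{\langle y,x\rangle-t|x|^2/2}\rho(x)\,\mathrm dx$. Since $\rho>0$, the Laplace transforms of $\mu^+/M$ and $\mu^-/M$ are finite and equal almost everywhere. Their domains of finiteness are convex, so they are finite, continuous and equal on all of $\mathbb R^m$. Uniqueness of Laplace transforms gives $\mu=0$. ∎

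**Lemma 8.** *There is $C$ such that, for all large $k$, there are smooth functions $\theta:\mathbb R^{mk}\to\mathbb R$ and $G:\mathbb R^{mk}\to[0,1]$ with the following properties.*

- *(a) We have $|\nabla\theta|^2\le9\lambda$ on the support of $G$. Moreover, $|\nabla G|$, $\|\nabla^2G\|$ and $\|\nabla^2\theta\|$ are at most $C/\sqrt k$ everywhere.*
- *(b) We have $\rho^{\otimes k}(G=1)\ge0.999$.*
- *(c) For every $y_1,\dots,y_k$, the law of $Ge^{\mathrm i\theta}$ under $\bigotimes_jq_t(\cdot|y_j)$ is diffuse.*

*Proof.* Since $\lambda>\lambda_t(\rho)$, we can choose and rescale $h\in C_c^\infty$ so that
$$\int|\nabla h|^2\,\mathrm d\rho<\lambda,\qquad\int v\,\mathrm dp_t>1,\qquad\text{where }v(y)=\mathrm{Var}(h(X)\mid Y_t=y).$$
The function $v$ is continuous and nonnegative. Choose $a>0$ and a compactly supported continuous $v_0\le v$ with $\int v_0\,\mathrm dp_t>1+4a$. By Lemma 7, there is $g\in C_c^\infty$ with $|Qg-v_0|\le a$. Thus
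$$\int g\,\mathrm d\rho=\int Qg\,\mathrm dp_t>1+3a,\qquad Qg\le v+a\ \text{ everywhere}.\tag{5}$$

Let $\chi\in C_c^\infty(\mathbb R^2;[0,1])$ be supported in $(1+2a,\infty)\times(-\infty,\lambda)$ and equal to $1$ near the point $\big(\int g\,\mathrm d\rho,\int|\nabla h|^2\mathrm d\rho\big)$. Define
$$\theta=\frac3{\sqrt k}\sum_{j=1}^kh(x_j),\qquad A_1=\frac1k\sum_{j=1}^kg(x_j),\qquad A_2=\frac1k\sum_{j=1}^k|\nabla h(x_j)|^2,\qquad G=\chi(A_1,A_2).$$
We have $|\nabla\theta|^2=9A_2$. Also, $|\nabla A_l|$, $\|\nabla^2A_l\|$ and $\|\nabla^2\theta\|$ are $O(k^{-1/2})$. This proves (a). The law of large numbers proves (b).

For (c), all expectations are under the product posterior, and all bounds are uniform in $y$. Let $w=\chi(\mathbb EA_1,\mathbb EA_2)$. Each $A_l$ is an average of bounded independent variables, so $\mathbb E|G-w|=O(k^{-1/2})$. If $w=0$, then (4) applies directly for large $k$.

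If $w>0$, then $\mathbb EA_1>1+2a$. By (5),
$$\mathrm{Var}\,\theta=\frac9k\sum_jv(y_j)\ge9(\mathbb EA_1-a)>9.$$
For independent centered $\zeta_j$ with total variance $\varsigma^2$, the mean central limit theorem (Goldstein, 2010) states that
$$W_1\Big(\mathrm{Law}\big(\textstyle\sum_j\zeta_j\big),\mathsf N(0,\varsigma^2)\Big)\le\varsigma^{-2}\sum_j\mathbb E|\zeta_j|^3\le\max_j\|\zeta_j\|_\infty.$$
So $\theta$ is within $O(k^{-1/2})$ in $W_1$ of a Gaussian $\Theta$ with variance at least $9$. Since $|Ge^{\mathrm i\theta}-we^{\mathrm i\Theta}|\le|G-w|+|\theta-\Theta|$, (4) applies for large $k$. ∎

## C. A random code with uniformly flat averages

Throughout this appendix, $n$ is large. Nothing here depends on $\rho$ or $k$.

Fix a smooth function $\phi:\mathbb R\to[0,\infty)$ such that
$$\phi=0\text{ on }(-\infty,0.8],\qquad0\le\phi''\le160,\qquad\phi(0.98)\ge2.5.$$
It exists because $80\cdot0.18^2>2.5$. On $[-1,1]$ we have $0\le\phi'(s)\le160(s-0.8)_+\le32$. Set $\psi(s)=e^{n\phi(s)}-1$ and $N=\lceil e^{n/30}\rceil$.

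Let $\mathbb T$ be the unit circle. For $\omega\in\mathbb T^n$ and $z\in\mathbb D^n$, define the overlap
$$s_\omega(z)=\frac1n\sum_{i=1}^n\mathrm{Re}(\bar\omega_iz_i).$$
A uniform angle $U$ satisfies $\mathbb Ee^{\beta\cos U}\le e^{\beta^2/4}$. Hence, for uniform $\omega$, fixed $z$ and $s\ge0$,
$$\mathbb P(s_\omega(z)\ge s)\le e^{-ns^2},\qquad\mathbb E\,e^{1.6n(s_\omega(z)-0.8)}\le e^{-0.64n}.\tag{6}$$

Draw $\omega^1,\dots,\omega^N$ independently and uniformly from $\mathbb T^n$. For $w\in[0,1]^n$ and $z\in\mathbb D^n$, set
$$Z(w)=1+N\,\mathbb E_\omega\psi(s_\omega(w)),\qquad\Phi(z)=\frac{1+\sum_{j=1}^N\psi(s_{\omega^j}(z))}{Z(|z_1|,\dots,|z_n|)}.$$
The function $Z$ does not depend on the code. By rotation invariance, $\mathbb E\,\Phi(z)=1$ for every $z$.

**Lemma 9.** *On $[0,1]^n$ we have $|\partial_i\log Z|\le32$ and $0\preceq\nabla^2\log Z\preceq(32^2n+160)I$. Moreover, $Z(w)\ge e^{n/10}$ whenever $\frac1n\sum_iw_i\ge0.995$.*

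*Proof.* Write $s=s_\omega(w)$ and $r=\mathrm{Re}\,\omega\in[-1,1]^n$. Let $\nu$ be the measure with density $Ne^{n\phi(s)}\mathbf 1\{s>0.8\}/Z(w)$ with respect to the uniform law of $\omega$. By (6), its total mass is
$$\frac{Z-1+N\,\mathbb P(s>0.8)}{Z}\le1.$$
Differentiating gives
$$\nabla\log Z=\int\phi'(s)\,r\,\mathrm d\nu,\qquad\nabla^2\log Z=\int\Big(\phi'(s)^2+\frac{\phi''(s)}n\Big)rr^\top\mathrm d\nu-\nabla\log Z\,(\nabla\log Z)^\top.$$
The upper bounds follow at once. Convexity follows from the Cauchy–Schwarz inequality, since $\nu$ has mass at most $1$.

For the last claim, restrict to the event that every $\omega_i$ has argument in $[-0.3,0.3]$. This event has probability at least $e^{-2.35n}$. On it, the conditional mean of $s$ is at least $0.995\sin(0.3)/0.3\ge0.98$. Jensen's inequality gives $Z\ge\mathbb Ee^{n\phi(s)}\ge e^{(2.5-2.35)n}$. ∎

**Proposition 10.** *Fix $\eta\in(0,1)$. With probability tending to $1$ as $n\to\infty$, the code has both of the following properties.*

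- *(a) The sets $\{z\in\mathbb D^n:s_{\omega^j}(z)\ge0.8\}$ are pairwise disjoint.*
- *(b) For every product $\mu$ of $n$ diffuse laws, $|\int\Phi\,\mathrm d\mu-1|\le\eta$.*

*Proof.* **Separation.** By (6), with probability at least $1-N^2e^{-0.0729n}\to1$, we have $s_{\omega^j}(\omega^l)\le0.27$ for all $j\ne l$. Then, by the Cauchy–Schwarz inequality,
$$s_{\omega^j}(z)+s_{\omega^l}(z)\le\frac{|\omega^j+\omega^l|}{\sqrt n}\le\sqrt{2.54}<1.6.$$
This proves (a). Under (a), the numerator of $\Phi$ equals $\exp\big(n\phi(\max_js_{\omega^j})\big)$. By Lemma 9, $\Phi$ then belongs to $\mathcal L$ as a function of each coordinate.

**One codeword contributes little.** Define $\bar\psi(s)=\exp\big(n\phi(s)-1.6n(0.8-s)_+\big)$. It satisfies
$$\psi(s)\le\bar\psi(s)\le\psi(s)+e^{1.6n(s-0.8)}.$$
For fixed $\omega$, the function $f_\omega(z)=\bar\psi(s_\omega(z))/Z(|z_1|,\dots,|z_n|)$ belongs to $\mathcal L$ in each coordinate.

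Let $\mu=\bigotimes_i\mu_i$ have diffuse factors, with associated radii $w_i$. Replace $\mu_i$ by $\sigma_{w_i}$, one coordinate at a time, and then use (6):
$$\int f_\omega\,\mathrm d\mu\le e^{n/40}\int f_\omega\,\mathrm d\bigotimes_i\sigma_{w_i}\le e^{n/40}\,\frac{(Z(w)-1)/N+e^{-0.64n}}{Z(w)}\le\frac{e^{n/40}}N\le e^{-n/120}.$$

**Concentration for one product law.** The variables $S_j=\int\psi(s_{\omega^j})\,Z^{-1}\mathrm d\mu$ are independent and lie in $[0,e^{-n/120}]$. Their means sum to at most $1$, so their variances sum to at most $e^{-n/120}$. Since $\int\Phi\,\mathrm d\mu-1=\sum_j(S_j-\mathbb ES_j)$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\int\Phi\,\mathrm d\mu-1\Big|>\frac\eta2\Big)\le2\exp\big(-\eta^2e^{n/120}/10\big).\tag{7}$$

**Uniformity.** Partition $\mathbb D$ into $O(n^4)$ cells of diameter at most $n^{-2}$, and round the mass of each cell to a multiple of $n^{-6}$. This splits the diffuse laws into $\exp(O(n^4\log n))$ classes of $W_1$-diameter $O(n^{-2})$. Choose one diffuse representative in each class.

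There are $\exp(O(n^5\log n))$ products of representatives. By (7), with probability tending to $1$, all of them have deviation at most $\eta/2$. Under (a), inequality (3) shows that replacing one factor by its representative multiplies $\int\Phi\,\mathrm d\mu$ by $1+O(n^{-2})$. Replacing all $n$ factors multiplies it by $1+O(1/n)$, which proves (b). ∎

## D. Proof of Theorem 2

Call a code *good* if it has both properties in Proposition 10. Take $\theta$ and $G$ from Lemma 8. For $x=(x^1,\dots,x^n)\in(\mathbb R^{mk})^n$, set
$$z_i(x)=G(x^i)\,e^{\mathrm i\theta(x^i)},\qquad F(x)=\Phi(z(x)).$$
Since $|z_i|=G(x^i)$, the function $F$ is smooth, bounded and positive. Let $\mathcal F$ consist of the functions $F$ arising from good codes.

**Proof of (b).** The posterior of $\bar\rho$ is a product measure. By Lemma 8(c), the $z_i$ are independent and diffuse under it, for every $y$. Proposition 10(b) applies.

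**Proof of (a).** Put $\delta=k^{-1/2}$. Fix a unit vector $u=(u_1,\dots,u_n)$, and let dots denote derivatives along $u$. By Lemma 8(a), for any $\omega\in\mathbb T^n$,
$$|\mathrm{Re}(\bar\omega_i\dot z_i)|\le\big(3\sqrt\lambda\,|\mathrm{Im}(\bar\omega_iz_i)|+O(\delta)\big)|u_i|,\qquad|\ddot z_i|\le\big(9\lambda+O(\delta)\big)|u_i|^2.$$
By Proposition 10(a), near any point we have $\log F=n\phi(s)-\log Z$, where $s=s_\omega(z)$ for a single codeword $\omega$. The second derivative of the first term is
$$D_1=\frac{\phi''(s)}n\Big(\sum_i\mathrm{Re}(\bar\omega_i\dot z_i)\Big)^2+\phi'(s)\sum_i\mathrm{Re}(\bar\omega_i\ddot z_i).$$
It vanishes for $s\le0.8$. For $s\in[0.8,1]$, use the Cauchy–Schwarz inequality and the bound $\frac1n\sum_i\mathrm{Im}(\bar\omega_iz_i)^2\le1-s^2$ to get
$$-288\lambda-O(\delta)\le D_1\le160\cdot9\lambda\,(1-s^2+s-0.8)+O(\delta)\le518.4\,\lambda+O(\delta).\tag{8}$$

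Write $G_i=G(x^i)$ and $\dot G=(\dot G_i)_i$. The second derivative of $-\log Z$ is
$$D_2=-\dot G^\top(\nabla^2\log Z)\,\dot G-\sum_i(\partial_i\log Z)\,\ddot G_i.$$
Lemmas 8(a) and 9 give $-O(\delta+n\delta^2)\le D_2\le O(\delta)$. The upper bound uses the convexity of $\log Z$. All implied constants are independent of $n$ and $k$. Adding the two estimates proves (a) for large $k$.

**Proof of (c).** Consider the closed set
$$\mathsf H=\{x:\ s_{\omega^j}(z(x))\ge0.8\text{ for some }j\}.$$
Outside $\mathsf H$ we have $F=1/Z$. For a good code, (b) gives $\int F\,\mathrm d\bar\rho\ge2/3$. By Lemma 9,
$$\pi_F(\mathsf H^c)\le\tfrac32\Big(e^{-n/10}+\bar\rho\big(\tfrac1n\textstyle\sum_iG_i<0.995\big)\Big).$$
By Lemma 8(b) and Hoeffding's inequality, this tends to $0$ as $n\to\infty$, uniformly in $k$ and in the good code.

Now fix an algorithm making at most $e^{n/2}$ queries. Run it on the potential $V_0=-\log\bar\rho+\log Z(G_1,\dots,G_n)$, which does not depend on the code. Its queries and its output are then independent of the code. By (6), the probability that one of these points lies in $\mathsf H$ is at most
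$$(e^{n/2}+1)\,Ne^{-0.64n}\le2e^{-n/10}.$$
Good codes have probability at least $1/2$. So for some good code, this probability, taken over the algorithm's random seed alone, is at most $4e^{-n/10}$.

The potentials $V_F$ and $V_0$ agree on the open set $\mathsf H^c$. If none of the points lies in $\mathsf H$, the run on $V_F$ with the same seed is therefore identical. The output on $V_F$ thus lies in $\mathsf H$ with probability at most $4e^{-n/10}$, whereas $\pi_F(\mathsf H)\to1$. ∎

## E. Proof of Theorem 1

Define $\Lambda$ and $\kappa_c$ by (2). The function $\Lambda$ is nonincreasing. Call $\kappa$ *hard* if the conclusion of (ii) holds for it.

**Step 1: a positive gap gives an algorithm.** Suppose that $\Lambda(\kappa)>0$. Lemma 4 gives $C_{\mathrm P}\le B/\Lambda(\kappa)$ on $\mathcal D(\kappa,B,d)$. By Lemma 5, ULA is then polynomial, so $\kappa$ is not hard. In particular, no $\kappa<\kappa_c$ is hard.

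If $\kappa<1$, all posteriors at time $1$ are $(1-\kappa)$-strongly log-concave, so $\Lambda(\kappa)\ge1-\kappa$. Hence $\kappa_c\ge1$.

**Step 2: if $\rho\in\mathcal D(\kappa')$ and $\kappa>\kappa'+520\,\lambda_1(\rho)$, then $\kappa$ is hard.** Let $m$ be the dimension of $\rho$. Choose $t>1$ and $\lambda>t\lambda_1(\rho)$ with $t\kappa'+520\lambda\le\kappa$. Let $\tilde\rho$ be the law of $X/\sqrt t$, where $X\sim\rho$.

By scaling, $\lambda_t(\tilde\rho)=t\lambda_1(\rho)$, and the potential of $\tilde\rho$ has Hessian at least $-t\kappa'I$. The observation density of $\tilde\rho$ is strongly log-concave at time $t$. It is therefore $\alpha$-strongly log-concave at time $1$, for some $\alpha>0$. These Hessian bounds pass to tensor powers.

Apply Theorem 2 to $\tilde\rho$ with $\eta=\alpha(1-1/t)/6$. By Lemma 6, every $\pi_F$ lies in
$$\mathcal D\big(\kappa,\ C_1(1+n/k),\ mkn\big),$$
where $C_1\ge2$ does not depend on $n$ or $k$.

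Given $B\ge2C_1$ and a large $d$, set
$$n=\big\lfloor c_1\min\{d,\sqrt{Bd}\}\big\rfloor,\qquad k=\lfloor d/(mn)\rfloor.$$
For a small constant $c_1$, we have $k\ge k_0$ and $n/k\le2mn^2/d\le2mc_1^2B$. Hence $C_1(1+n/k)\le B$. For large $d$, we also have $n\ge n_0$.

Append $d-mkn$ independent standard Gaussian coordinates. The resulting targets lie in $\mathcal D(\kappa,B,d)$, and a sampler for them gives a sampler for $\pi_F$ at the same cost. Theorem 2(c) shows that $\kappa$ is hard.

**Step 3: proof of (iii).** Take $m=k=1$, $n=d$, $\rho=\mathsf N(0,1000)$, $t=1.001$ and $\lambda=1.002$. Every posterior at time $t$ is Gaussian with variance $1/\lambda$. The functions $G\equiv1$ and $\theta(x)=3\sqrt\lambda\,x$ therefore satisfy the conclusions of Lemma 8 with $C=0$.

The argument of Appendix D applies, with $Z$ constant and no $O(\delta)$ terms. By (8), $\|\nabla^2V_F\|\le518.4\lambda+0.001\le520$. With $\eta$ a small universal constant, Lemma 6 places every $\pi_F$ in $\mathcal D(520,B_1,d)$ for a universal $B_1$. This proves (iii). By Step 1, $\Lambda(520)=0$, so $\kappa_c\le520$.

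**Step 4: proof of (ii).** Let $\kappa>\kappa'>\kappa_c$. Since $\Lambda(\kappa')=0$, some $\rho\in\mathcal D(\kappa')$ has $520\,\lambda_1(\rho)<\kappa-\kappa'$. By Step 2, $\kappa$ is hard.

**Step 5: proof of (i).** Let $\kappa<\kappa_c$ and $\pi\in\mathcal D(\kappa,B,d)$. By Step 2, every number greater than $\kappa+520\,\lambda_1(\pi)$ is hard. By Step 1, no number below $\kappa_c$ is hard. Therefore
$$\lambda_1(\pi)\ge\frac{\kappa_c-\kappa}{520}.$$
Lemmas 4 and 5 complete the proof. ∎

## F. Proof of Theorem 3

Let $\gamma=\mathsf N(0,bI)$ and $F=\mathrm d\pi/\mathrm d\gamma$. For $r\in(0,1)$, define the Ornstein–Uhlenbeck operator
$$T_rf(x)=\int f\big(rx+\sqrt{1-r^2}\,x'\big)\,\gamma(\mathrm dx').$$
These operators are symmetric in $L^2(\gamma)$ and satisfy $T_rT_{r'}=T_{rr'}$. On mean-zero functions, $T_r$ has norm $r$.

Put $r_0=\sqrt{b/(1+b)}$. Bayes' formula gives $p_1(y)/\mathsf N(y;0,(1+b)I)=T_{r_0}F(r_0y)$. The hypothesis therefore implies $|T_rF-1|\le\eta$ everywhere, for all $r\le r_0$.

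Let $\kappa_r=r/(b(1-r))$. Since $\kappa_{r_0}=1+\sqrt{1+1/b}>\kappa$, we can fix $r<r_0$ with $\kappa_r>\kappa$. We then choose $\eta>0$ so small that
$$c:=1-\eta-(1+\eta)\,r/r_0>0.$$

Let $M_r$ be the measure with density $F(x)F(x')$ with respect to the law of two $r$-correlated copies of $\gamma$. Both of its marginals equal $(T_rF)\,\pi$. Fix a bounded smooth $f$ with bounded gradient and $\mathbb E_\pi f=0$, and set
$$D=\frac12\int\big(f(x)-f(x')\big)^2\,\mathrm dM_r.$$

**Upper bound.** Write $x=\bar x+u$ and $x'=\bar x-u$. Under $M_r$, the conditional density of $u$ given $\bar x$ is proportional to
$$\exp\big(-V(\bar x+u)-V(\bar x-u)-\kappa_r|u|^2\big).$$
This density is even and $2(\kappa_r-\kappa)$-strongly log-concave. The function $u\mapsto f(\bar x+u)-f(\bar x-u)$ is odd, so its conditional mean is zero. The conditional Poincaré inequality gives
$$D\le\frac1{4(\kappa_r-\kappa)}\int|\nabla f(x)+\nabla f(x')|^2\,\mathrm dM_r\le\frac{1+\eta}{\kappa_r-\kappa}\,\mathbb E_\pi|\nabla f|^2.$$

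**Lower bound.** Let $H=T_{\sqrt{r_0}}(fF)$, which has mean zero under $\gamma$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\|H\|_{L^2(\gamma)}^2=\int f(x)f(x')\,\mathrm dM_{r_0}\le(1+\eta)\,\mathbb E_\pi f^2.$$
Similarly,
$$\int f(x)f(x')\,\mathrm dM_r=\langle H,T_{r/r_0}H\rangle_{L^2(\gamma)}\le\frac r{r_0}\,\|H\|_{L^2(\gamma)}^2.$$
It follows that
$$D=\int f^2\,T_rF\,\mathrm d\pi-\int f(x)f(x')\,\mathrm dM_r\ge c\,\mathbb E_\pi f^2.$$
Combining the two bounds gives $C_{\mathrm P}(\pi)\le(1+\eta)/\big(c\,(\kappa_r-\kappa)\big)$. ∎
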